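# Maintaining Minimal D-separators in a Changing Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal d-separator of two node sets $X$ and $Y$ in a dag with $n$ nodes and $m$ arrows can be found in linear time. We show that it need not be found anew when arrows are inserted or deleted. Suppose that every node eligible for the separator has $n^{o(1)}$ children. We give a deterministic algorithm that maintains a minimal d-separator explicitly, in amortized time $n^{o(1)}$ per update and per arrow that enters or leaves the ancestral graph of $X\cup Y$. An updated arrow that starts in $X\cup Y$ is also charged the in-degree of its head. If the updates are all insertions or all deletions, the whole sequence takes time $(n+m)^{1+o(1)}$, even when the separator is restricted to a given set of nodes. For an arbitrary bound $d$ on the number of children, the factor $n^{o(1)}$ becomes $n^{o(1)}\sqrt{d(n+m)}$. In contrast, under mixed updates, tracking whether one fixed separator is minimal takes amortized time $n^{1-o(1)}$ even at polylogarithmic out-degree, unless the Strong Exponential Time Hypothesis fails.

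## 1 Introduction

Covariates for an observational study are often chosen by finding a d-separator in a causal diagram [Pearl 95]. A minimal separator is preferred, since it contains no variable that is measured needlessly. The diagram, however, is seldom final. An analyst may add and withdraw assumptions one arrow at a time, or rank the arrows by confidence and ask for a minimal set of covariates at every threshold. In both cases a minimal separator is needed in each of a long sequence of similar graphs.

For one graph the problem is settled. Tian, Paz and Pearl [Tian et al 98] find a minimal separator in time linear in the size of the moralized ancestral graph. Their method was extended in [van der Zander et al 19]. The optimal time $O(n+m)$ was reached in [van der Zander and Liśkiewicz 20], and [van der Zander et al 26] obtain it from a moral graph of linear size. For a changing graph we know of no published bound better than running these algorithms after each change. Dynamic algorithms for approximate maximum flow exist [Chen et al 24, van den Brand et al 24], but an approximately minimum cut need not be minimal.

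This paper replaces the size of the graph in the running time by the size of the change. Suppose that each node eligible for the separator has fewer than $d$ children, where $2\le d\le n$, and that at most $m$ arrows are present at any time. Put

$$\tau=\min\Big\{\,2^{O(\sqrt{\log n\,\log(d\log n)})},\ \ n^{o(1)}\sqrt{d(n+m)}\,\Big\}.\tag{1}$$

We maintain a minimal separator in amortized time $O(\tau)$ per unit of change, as measured in Definition 1 below. A sequence of insertions only, or of deletions only, takes total time $O(\tau(n+m))$, also for restricted separators. For $d=n^{o(1)}$, minimal separators for all $m$ thresholds thus cost $(n+m)^{1+o(1)}$, against $O(m(n+m))$ by recomputation. The in-degrees, the sets $X$ and $Y$, and the separator may be arbitrarily large.

| Method | Out-degree bound | Time per update of constant size |
|---|---|---|
| Rerun [Tian et al 98] | any | at least the size of the moral ancestral graph |
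| Rerun [van der Zander and Liśkiewicz 20] | any | $O(n+m)$ |
| Theorem 3 (amortized) | any $d$ | $n^{o(1)}\sqrt{d(n+m)}\le n^{3/2+o(1)}$ |
| Theorem 3 (amortized) | $n^{o(1)}$ | $n^{o(1)}$ |
| Theorem 3 (amortized) | $\log^{O(1)}n$ | $2^{O(\sqrt{\log n\log\log n})}$ |

Table 1: Comparison with recomputation.

The main idea is to certify minimality by *disjoint* paths, so that one update can destroy only one certificate. The few nodes without a certificate form a smaller problem of the same kind, which is handled recursively. The paths come from network flows, which [Acid and de Campos 96, Tian et al 98] used to find minimum separators. We also borrow periodic rebuilding from [Gupta and Peng 13], hierarchies of contracted graphs from [Eppstein 94, Forster and Goranci 19], and the practice of charging for the size of a change from [Ramalingam and Reps 96].

Section 2 shows that testing minimality is hard in a changing graph, so the usual route from testing to finding is closed. Section 3 solves a cut problem in hypergraphs. Section 4 applies it to minimal d-separators, and Section 5 to restricted ones.

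## 2 Testing Minimality Under Updates

**Problem 1 (dynamic test for minimality)** *A dag $D$ undergoes updates, and a fixed set $Z$ d-separates $X$ from $Y$ throughout. Report after each update whether $Z$ is minimal.*

An *update* inserts or deletes one arrow and keeps the graph acyclic. The sets $X$ and $Y$ are fixed, nonempty and disjoint. A *separator* is a set of nodes outside $X\cup Y$ that d-separates them. It is *minimal* if no proper subset is a separator. Let $A=An(X\cup Y)$ consist of $X\cup Y$ and all its ancestors, and let $D_A$ be the subgraph induced by $A$.

We use Theorems 2 and 4 of [Tian et al 98]. Both hold for sets $X,Y$ by the moralization criterion of [Lauritzen et al 90].

- **(F1)** If $Z$ is a separator, so is $Z\cap A$.
- **(F2)** A set $Z\subseteq A\setminus(X\cup Y)$ is a separator if and only if it separates $X$ from $Y$ in the moral graph of $D_A$.

In particular, a separator inside $A$ is minimal exactly when no single node can be dropped from it.

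**Definition 1 (size of an update)** *The size of an update is one plus the number of arrows that enter or leave $D_A$. If the updated arrow starts in $X\cup Y$, we add the in-degree of its head.*

The reductions in this paper are in the style of [Abboud and Vassilevska Williams 14], and both use one construction. Let $M$ be a 0/1 matrix, $B$ a set of its rows and $J$ a set of its columns. The dag $D(M,B,J)$ has single nodes $X$ and $Y$, a node $z_i$ for each row, and nodes $p_j,r_j$ for each column. Its arrows are

$$z_i\to X,\qquad p_j\to X,\qquad p_j\to Y,\qquad r_j\to p_j\qquad\text{for all }i,j,$$

$$z_i\to p_j\ \text{ if }M_{ij}=1,\qquad z_i\to Y\ \text{ if }i\in B,\qquad r_j\to Y\ \text{ if }j\in J.$$

All nodes lie in $A$, so changing one element of $B$ or $J$ is an update of size 2. For a set $W$ of rows, let $Z_W$ consist of all $p_j$ and of the $z_i$ with $i\in W$.

**Lemma 1** *Every separator contains $Z_B$. For $W\supseteq B$, the set $Z_W$ is a separator if and only if $M_{ij}=0$ for all $i\notin W$ and $j\in J$.*

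*Proof:* We work in the moral graph. Each node of $Z_B$ is adjacent to both $X$ and $Y$, which gives the first claim. If $M_{ij}=1$ with $i\notin W$ and $j\in J$, the path $X,z_i,r_j,Y$ avoids $Z_W$. If there is no such entry, every outside neighbor of $\{Y\}\cup\{r_j:j\in J\}$ lies in $Z_W$. Q.E.D.

**Theorem 1** *Suppose that for some $\varepsilon>0$ Problem 1 can be solved in total time $O((n+u)n^{1-\varepsilon})$ for $u$ updates of size 2, in dags of out-degree $O(\log^2 n)$. Then the Strong Exponential Time Hypothesis is false.*

*Proof:* Consider two lists of $N$ vectors in $\{0,1\}^k$, with $k=\lceil\log^2N\rceil$. By [Williams 05], it suffices to decide in time $N^{2-\Omega(1)}$ whether a vector of the first list is orthogonal to a vector of the second.

Let the first list form the rows of $M$. Take $B=\emptyset$ and $Z=Z_W$, where $W$ is the set of all rows. By Lemma 1, $Z$ is always a separator, and it is minimal exactly when every row has a 1 in a column of $J$. Let $J$ run through the supports of the vectors in the second list. This takes at most $Nk$ updates in a dag with $O(N)$ nodes. Q.E.D.

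**Remark 1:** On these dags, Algorithm 3 of [Tian et al 98], started from the parents of $X\cup Y$, returns $Z$ exactly when $Z$ is minimal. Its output is therefore equally hard to maintain. A fast algorithm has to use its freedom to choose among the minimal separators.

## 3 Maintaining a Minimal Cut

Let $H$ be a hypergraph with two distinct terminal vertices $s$ and $t$. Its hyperedges have names, and different hyperedges may have the same vertices. A *path* is a sequence of hyperedges in which the first contains $s$, the last contains $t$, and consecutive ones intersect. A *cut* is a set of hyperedges that includes a member of every path.

**Problem 2 (minimal cut)** *Maintain an inclusion-minimal cut of $H$ as an explicit list while hyperedges are inserted and deleted. At all times there are at most $N$ hyperedges, each has at most $d$ vertices, and their sizes sum to at most $p$. Here $2\le d\le N\le p$.*

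We may assume $p\le dN$. Logarithms are binary, and $\tilde O$ hides powers of $\log N$, including the cost of balanced search trees.

**Definition 2 (certified partition)** *A certified partition divides the hyperedges into sets $K$ (kept), $F$ (fixed in the cut) and $T$ (undecided), and stores a path $P_f$ for each $f\in F$, such that*

1. *$K$ contains no path;*
2. *$P_f\subseteq K\cup\{f\}$ for each $f\in F$;*
3. *no two stored paths share a hyperedge.*

*Its quotient is the hypergraph whose vertices are the connected components formed by $K$, and whose hyperedges are the images of those in $T$. The terminals of the quotient are the components of $s$ and $t$, which differ by condition 1.*

**Lemma 2** *If $Z'$ is a minimal cut of the quotient, then $F\cup Z'$ is a minimal cut of $H$. Its size exceeds the least size of a cut by at most $|T|$.*

*Proof:* For $T'\subseteq T$, the set $K\cup T'$ contains a path of $H$ if and only if $T'$ contains a path of the quotient. Hence $K\cup(T\setminus Z')$ contains no path, and adding any member of $Z'$ to it creates one. Adding any $f\in F$ creates the path $P_f$. So $F\cup Z'$ is a minimal cut. By condition 3, every cut has at least $|F|$ members. Q.E.D.

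The next lemma provides a partition with few undecided hyperedges.

**Lemma 3** *Let $H$ have at most $M$ hyperedges, and let $g\ge1$. A certified partition with $|T|\le g$ can be found in time $\tilde O(dM(1+dM/g))$. One with $T=\emptyset$ can be found in time $p^{1+o(1)}$. Both methods are deterministic.*

*Proof:* We use a unit-capacity form of the network in [Lawler 73]. To the vertices of $H$ add two vertices $e^-,e^+$ for each hyperedge $e$. The hyperedge *owns* the arc $e^-\to e^+$ and the arcs $v\to e^-$ and $e^+\to v$ for $v\in e$. There are at most $3dM$ arcs.

Run $L=\lceil 6dM/g\rceil$ phases of Dinic's algorithm, stopping early if the flow is maximum. With unit capacities, each phase takes linear time and increases the residual distance from $s$ to $t$ [Dinic 70, Even and Tarjan 75]. Let $\varphi$ be the value of the resulting integral flow.

We claim that some vertex set $U$, with $s\in U$ and $t\notin U$, is left by at most $g/2$ residual arcs. If $t$ is unreachable, take the reachable set. Otherwise consider the $L$ sets of vertices within residual distance $j$ of $s$, for $0\le j<L$. Each residual arc leaves at most one of them, and there are at most $3dM$ residual arcs. So one of these sets will do.

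The number of original arcs leaving $U$ equals $\varphi$ plus the number of residual arcs leaving $U$. The owners of these original arcs form a cut $C$, and $|C|\le\varphi+g/2$.

Decompose the flow into $\varphi$ paths, discarding cycles. A flow path that uses an arc owned by $e$ also uses $e^-\to e^+$. We thus obtain $\varphi$ paths of $H$, no two sharing a hyperedge, and each contains a member of $C$. Put $f$ in $F$ if it is the only member of $C$ on one of these paths, and store that path as $P_f$. Let $T=C\setminus F$, and let $K$ be the complement of $C$. This partition is certified.

The other $\varphi-|F|$ paths each contain at least two members of $C$. Hence $|C|\ge|F|+2(\varphi-|F|)$, and

$$|T|=|C|-|F|\le2(|C|-\varphi)\le g.$$

For the second claim, use a maximum flow, so that $|C|=\varphi$. An integral maximum flow in a network with $a$ unit-capacity arcs can be computed deterministically in time $a^{1+o(1)}$ [van den Brand et al 23]. Here $a=O(p)$. Q.E.D.

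**Algorithm 1 (repairing a certified partition)**

1. *If a hyperedge is inserted, put it in $T$.*
2. *If a member of $T$ is deleted, remove it.*
3. *If $f\in F$ is deleted, remove it and discard $P_f$.*
4. *If $e\in K$ is deleted, remove it. If $e$ lay on a stored path $P_f$, discard that path and move $f$ from $F$ to $T$.*

**Analysis:** The set $K$ only shrinks, so condition 1 persists. By condition 3, step 4 breaks at most one stored path. The partition therefore stays certified, and *each update adds at most one hyperedge to $T$*.

As $K$ shrinks, its components split and the quotient changes. We bound these changes by the smaller-half rule of [Even and Shiloach 81].

**Lemma 4** *Let an undirected graph on $\nu$ vertices undergo only edge deletions or only edge insertions, with $s$ and $t$ always in different components. Let $\mu$ be the number of edges ever present. In total time $(\nu+\mu)\log^{O(1)}\nu$ we can maintain vertex labels such that two labels agree exactly when the vertices are connected. The labels of $s$ and $t$ never change, and every other label changes at most $1+\log\nu$ times.*

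*Proof:* The deterministic connectivity structure of [Holm et al 01] takes amortized time $O(\log^2\nu)$ per update. It tells us when a split or merge occurs and gives the sizes of the two components concerned. If one of them contains a terminal, relabel the other. Otherwise relabel the one with fewer vertices. Use a fresh label for a split and the label of the other component for a merge.

Since the updates go in one direction, the first rule applies to a vertex at most once. The second rule at least halves the size of its component under deletions, and at least doubles it under insertions. A relabeling is a graph search, whose cost is proportional to the number of relabeled vertices plus their degrees. Q.E.D.

Whenever we compute a new partition, we start Lemma 4 on the vertex–hyperedge incidence graph of $K$, with $s$ and $t$ included. Deleting a member of $K$ deletes its incidence edges. A vertex outside this graph receives a fresh label when it first appears. The labels then name the vertices of the quotient. The whole cost of maintaining them, and of discarding stored paths, is charged to the computation of the partition.

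**Algorithm 2 (minimal cut, large $d$)**

1. *Let $g=\lceil\sqrt{p/d}\,\rceil$. Initially, and after every $g$ updates, compute a certified partition with $T=\emptyset$.*
2. *Process each update by Algorithm 1.*
3. *After each update, build the quotient from $T$ and the labels. Scan its hyperedges, accepting each one unless it would connect the terminals together with those already accepted. Let $Z'$ be the set of rejected hyperedges.*

*The maintained cut is $F\cup Z'$.*

**Analysis:** The accepted hyperedges contain no path, and each rejected one completes a path. So $Z'$ is a minimal cut of the quotient, and Lemma 2 applies. Since $|T|\le g$, step 3 takes time $\tilde O(gd)$ with a union–find structure. The amortized time per update is

$$p^{1+o(1)}/g+\tilde O(gd)=N^{o(1)}\sqrt{pd}.$$

The initial cost is at most $N$ times this bound, because $p\le\sqrt{p\cdot dN}$.

For small $d$ it is much better to treat the quotient as another instance of Problem 2. Fix an integer $\beta\ge2$ that is polynomially bounded in $N$. Put

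$$\ell=\lceil\log_\beta N\rceil,\qquad g_i=\lceil N/\beta^{\,i+1}\rceil\quad(0\le i<\ell),$$

so that $g_{\ell-1}=1$. Level $i$ stores a hypergraph $H_i$, with $H_0=H$. For $i<\ell$ it also stores a certified partition $(K_i,F_i,T_i)$ of $H_i$, whose quotient is $H_{i+1}$. A hyperedge has the same name on all levels.

**Algorithm 3 (minimal cut, small $d$)**

*To restart level $i<\ell$:*

1. *Compute a certified partition of $H_i$ with $|T_i|\le g_i$ by the first method of Lemma 3.*
2. *Replace $H_{i+1}$ by the quotient and restart level $i+1$.*

*To process an update at level $i<\ell$:*

3. *Apply Algorithm 1 and bring the labels up to date.*
4. *Send to level $i+1$ an insertion if a hyperedge entered $T_i$, and a deletion if one left it. For every other member of $T_i$ with a relabeled vertex, send the deletion of its old image and then the insertion of its new image.*
5. *If level $i$ has received $g_i$ updates since its last restart, restart it.*

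*After each update or restart, level $\ell$ computes a minimal cut $Z_\ell$ of $H_\ell$ directly. Begin by restarting level $0$. The maintained cut is $F_0\cup\dots\cup F_{\ell-1}\cup Z_\ell$.*

**Analysis:** When an update of $H$ has been fully processed, each $H_{i+1}$ is the quotient of a certified partition of $H_i$. Lemma 2, applied from level $\ell$ upwards, shows that the maintained set is a minimal cut. Its explicit list is kept by recording the changes to the sets $F_i$ and $Z_\ell$.

*Sizes.* A restart puts at most $g_i$ hyperedges in $T_i$, and at most $g_i$ more enter before the next restart. So $H_{i+1}$ never has more than $2g_i$ hyperedges. In particular $H_\ell$ has at most two. Since $N\le\beta g_0$ and $g_{i-1}\le\beta g_i$, each $H_i$ with $i<\ell$ has at most $2\beta g_i$.

*Number of updates.* Let level $i$ receive $u_i$ updates in all, with $u_0=u$. Let it be restarted $r_i$ times, counting restarts ordered from above. Put

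$$w_i=u_i+r_ig_i.$$

Hyperedges enter $T_i$ at most $w_i$ times. A stay in $T_i$ ends when the hyperedge is deleted or the level is restarted. During one stay, each of its at most $d$ vertices is relabeled at most $\lambda=O(\log N)$ times, by Lemma 4. One stay therefore causes at most $R=2+2d\lambda$ updates at level $i+1$, and

$$u_{i+1}\le Rw_i.$$

For $i+1<\ell$, level $i+1$ is restarted either from above or by its own step 5. Thus $r_{i+1}\le r_i+u_{i+1}/g_{i+1}$. As $g_{i+1}\le g_i$, we get

$$w_{i+1}\le2u_{i+1}+r_ig_i\le(2R+1)\,w_i.$$

Also $r_0\le1+u/g_0$, so $w_0\le2u+N$.

*Time.* By Lemma 3 with $M=2\beta g_i$, a restart costs $\tilde O(d^2\beta^2g_i)$ at level $i$ itself. For step 4, each vertex keeps a list of the members of $T_i$ that contain it. Scanning these lists costs $\tilde O(d\lambda)$ per stay. The remaining work is $\tilde O(d)$ per update received or sent. Level $i$ therefore uses time $\tilde O(d^2\beta^2w_i)$, and the work of level $\ell$ can be charged to level $\ell-1$. The total is

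$$\tilde O\big(d^2\beta^2(2R+1)^{\ell}\,(N+u)\big).$$

Let $h=\sqrt{\log N\,\log(d\log N)}$ and choose $\beta=\lceil2^h\rceil$. Since $d\le N$, we have $\log(d\log N)=O(h)$, and hence

$$\ell\log(2R+1)=O\Big(\big(1+\tfrac{\log N}{h}\big)\log(d\log N)\Big)=O(h).$$

The total time is $2^{O(h)}(N+u)$. Taking the better of Algorithms 2 and 3 proves the following theorem.

**Theorem 2** *Problem 2 with $u$ updates can be solved deterministically in total time*

$$(N+u)\cdot\min\Big\{2^{O(\sqrt{\log N\,\log(d\log N)})},\ N^{o(1)}\sqrt{pd}\Big\}.$$

**Corollary 1** *Let an undirected graph on $n$ vertices undergo edge insertions and deletions. Suppose that $s$ and $t$ stay nonadjacent and all other vertices have degree $n^{o(1)}$. Then a minimal $s$–$t$ vertex separator can be maintained through $u$ updates in time $(n+u)\,n^{o(1)}$.*

*Proof:* For each vertex $v\ne s,t$, take the set of edges at $v$ as a hyperedge. Identify all edges at $s$ with one terminal, and all edges at $t$ with the other. Cuts are then vertex separators, and an edge update changes at most two hyperedges. Q.E.D.

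## 4 Maintaining a Minimal Separator

**Problem 3 (dynamic minimal separation)** *A dag $D$ undergoes arbitrary updates. After each one, hold an explicit list of a minimal separator, or report that no separator exists.*

We first translate separators into cuts. With Section 5 in view, we allow the separator to be confined to a set $S$ disjoint from $X\cup Y$.

For $c\in A$, the *family* $\hat c$ consists of $c$ and its parents. Let $G$ be the undirected graph whose vertices are the nodes of $A$, their families, and two terminals $s,t$. Each node is joined to the families that contain it, $s$ is joined to $X$, and $t$ is joined to $Y$. Apart from the terminals, this is the usual factor graph of $D_A$; a close variant is used in [van der Zander et al 26].

Let $Q=G-S$. If $s$ and $t$ lie in different components of $Q$, define a hypergraph $H$ whose vertices are the components of $Q$. For each $v\in A\cap S$ it has a hyperedge named $v$, consisting of the components of the families that contain $v$. These families belong to $v$ and to its children in $A$. So if the nodes of $S$ have fewer than $d$ children, $H$ satisfies the bounds of Problem 2 with $N=n$ and $p=n+m$.

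**Lemma 5** *If $s$ and $t$ are connected in $Q$, no subset of $S$ is a separator. Otherwise the minimal separators contained in $S$ are exactly the minimal cuts of $H$.*

*Proof:* Two nodes are adjacent in the moral graph of $D_A$ if and only if they share a family. By (F2), a set $Z\subseteq A\cap S$ is a separator if and only if it separates $s$ from $t$ in $G$. If $s$ and $t$ are connected in $Q$, no such set exists, and (F1) excludes all other subsets of $S$.

Otherwise contract each component of $Q$ in $G$. The nodes of $A\cap S$ are adjacent only to families, so the result is the incidence graph of $H$. Thus the separators inside $A\cap S$ are the cuts of $H$. By (F1), every minimal separator lies inside $A$. Q.E.D.

In Problem 3, $S$ contains all nodes outside $X\cup Y$. Then $s$ and $t$ are connected in $Q$ exactly when some family meets both $X$ and $Y$. Call such a family a *conflict*.

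**Algorithm 4 (dynamic minimal separation)**

1. *For each node, keep the number of its children in $A$. Add a node to $A$ when this number becomes positive. Remove it when the number becomes zero, unless it is in $X\cup Y$. In either case adjust the numbers of its parents, and repeat.*
2. *For each node $c$, count the members of $X$ and of $Y$ among $c$ and its parents. Keep the number of conflicts $\hat c$ with $c\in A$.*
3. *Label a family $s$ if it meets $X$, and $t$ if it meets $Y$ but not $X$. Give every other family its own label.*
4. *For each $v\in A\cap S$, form a hyperedge from the labels of the families that contain $v$. Maintain a minimal cut $Z$ by Theorem 2, deleting and reinserting each hyperedge that changes.*

*If there is a conflict, report that no separator exists. Otherwise the answer is $Z$.*

**Theorem 3** *Suppose that every node outside $X\cup Y$ always has fewer than $d$ children, and that there are never more than $m$ arrows. Algorithm 4 solves Problem 3 deterministically in total time*

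$$O\big(m+\tau\,(n+\sigma)\big),$$

*where $\sigma$ is the sum of the sizes of the updates and $\tau$ is given by (1).*

*Proof:* Step 1 is the standard counting method for reachability in a dag; compare [Italiano 88]. It ends with a set that contains a node exactly when that node is in $X\cup Y$ or has a child in the set. By induction in reverse topological order, $An(X\cup Y)$ is the only such set. An insertion only adds nodes and a deletion only removes them, so the number of operations is proportional to the size of the update.

In the absence of conflicts, the labels of step 3 name the components of $Q$. The hypergraph of step 4 is then $H$, and Lemma 5 gives correctness. During a conflict the hypergraph still has two distinct terminals, so it can be maintained without interruption.

A hyperedge $v$ can appear, disappear or change for only two reasons. The first is that an arrow out of $v$ enters or leaves $D_A$; this covers the case that $v$ itself enters or leaves $A$. The second is that a family $\hat c$ containing $v$ changes its label. This happens only when the updated arrow goes from $X\cup Y$ to $c$, and it affects only $c$ and its parents. By Definition 1, there are $O(\sigma)$ hyperedge updates in all. Each is prepared in time $\tilde O(d)$, which is absorbed by $\tau$, and Theorem 2 gives the bound. Q.E.D.

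**Remark 2:** Neither the ancestral term nor the in-degree term of Definition 1 can be dropped. Take the arrows $X\to c\to Y$, together with $z_i\to c$ and $z_i\to Y$ for $1\le i\le k$. The only separator is $\{c,z_1,\dots,z_k\}$. After either $X\to c$ or $c\to Y$ is deleted, the only minimal separator is empty. Switching either arrow off and on thus forces $k+1$ changes to the output per update of size $\Theta(k)$. Hence the worst-case dependence on $\sigma$ in Theorem 3 is optimal up to the factor $\tau$.

Some dependence on the out-degree is also to be expected.

**Theorem 4** *If the bound of Theorem 3 held for all dags with $\tau=n^{\gamma}$, where $\gamma\ge0$, then triangles in $n$-vertex graphs could be detected in time $O(n^{2+\gamma})$.*

*Proof:* Let $M$ be the adjacency matrix of the graph. For each vertex $v$ in turn, change $D(M,B,J)$ so that $J$ is the set of neighbors of $v$ and $B$ is its complement. By Lemma 1, every separator contains $Z_B$, and $Z_B$ is a separator exactly when $v$ lies in no triangle. So $v$ lies in a triangle if and only if the maintained separator has more than $|Z_B|$ nodes. There are $O(n^2)$ updates, each of size 2. Q.E.D.

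## 5 Restricted Separation

**Problem 4 (dynamic restricted minimal separation)** *A set $S$ disjoint from $X\cup Y$ is fixed, and the dag undergoes only insertions or only deletions. After each update, hold an explicit list of a minimal separator contained in $S$, or report that none exists.*

Mixed updates are excluded for a reason. In $D(M,\emptyset,J)$, let $M$ be a single column of ones, and let $S$ consist of $p_1$ and all the $z_i$. By Lemma 1, switching the arrow $r_1\to Y$ moves the only minimal separator in $S$ between $\{p_1\}$ and all of $S$. This forces $\Omega(n)$ changes to the output per update of size 2.

**Theorem 5** *Let the largest dag in the sequence have $m$ arrows, and let every node of $S$ have fewer than $d$ children in it. Then Problem 4 can be solved deterministically in total time $O(\tau(n+m))$, with $\tau$ given by (1). For $d=n^{o(1)}$ this is $(n+m)^{1+o(1)}$.*

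*Proof:* Maintain $A$ by step 1 of Algorithm 4. The graph $D_A$ only grows or only shrinks, so each arrow enters or leaves it at most once. Regard $Q$ as a graph on a fixed set of $O(n)$ vertices, in which nodes outside $A$ and their families are isolated. Then $Q$ only gains or only loses edges, and $O(n+m)$ edges are ever present.

By Lemma 5, a separator in $S$ exists exactly while $s$ and $t$ are disconnected in $Q$. These times form an initial segment of the sequence under insertions, and a final segment under deletions. The connectivity structure of [Holm et al 01] recognizes the segment in total time $\tilde O(n+m)$. Outside it we report that no separator exists.

Within the segment, label the components of $Q$ by Lemma 4 and maintain a minimal cut of $H$ by Theorem 2. A hyperedge $v$ is updated when an arrow out of $v$ enters or leaves $D_A$, and when a family containing $v$ is relabeled. Each family is relabeled $O(\log n)$ times, and the sizes of the families sum to at most $n+m$. Hence there are $O((n+m)\log n)$ hyperedge updates. The logarithm is absorbed by either expression in (1), and Lemma 5 gives correctness. Q.E.D.

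Theorem 5 needs no assumption on the sizes of the updates, or on the out-degrees of nodes outside $S$. The separators we maintain also come with a size guarantee.

**Corollary 2** *In Theorems 3 and 5, the maintained separator exceeds the least size of an admissible separator by $o(n)$ if Algorithm 3 is used, and by at most $\lceil\sqrt{(n+m)/d}\,\rceil$ if Algorithm 2 is used.*

*Proof:* Apply Lemma 2 to the partition of $H$. In Algorithm 3 we have $|T_0|\le2\lceil n/\beta\rceil=o(n)$, and in Algorithm 2 we have $|T|\le g$. Q.E.D.

## 6 Discussion

When out-degrees are subpolynomial, a minimal d-separator can be kept up to date at an amortized cost almost proportional to the change. All the graphs in a growing or shrinking sequence can then be handled in almost the time needed for one of them. The algorithms are deterministic, so an update may depend on the separators reported earlier. Theorems 1 and 3 also separate two tasks that both take linear time in a fixed graph: under the Strong Exponential Time Hypothesis, maintaining some minimal separator is much easier than monitoring the minimality of a given one.

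Our bounds do not speed up the computation of a single separator, and they give no gain when $d$ is close to $n+m$. Theorem 4 shows that subpolynomial time for mixed updates at all out-degrees would yield triangle detection in time $n^{2+o(1)}$. We leave open whether $\tau$ can be lowered to $d\,n^{o(1)}$, and whether Theorem 5 holds in almost linear time without a degree bound.

## References

[Abboud and Vassilevska Williams 14] A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. *FOCS*, 2014.

[Acid and de Campos 96] S. Acid and L. M. de Campos. An algorithm for finding minimum d-separating sets in belief networks. *UAI*, 1996.

[van den Brand et al 23] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

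[van den Brand et al 24] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow from duality. *FOCS*, 2024.

[Chen et al 24] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. *STOC*, 2024.

[Dinic 70] E. A. Dinic. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Soviet Mathematics Doklady* 11, 1970.

[Eppstein 94] D. Eppstein. Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms* 17, 1994.

[Even and Shiloach 81] S. Even and Y. Shiloach. An on-line edge-deletion problem. *Journal of the ACM* 28, 1981.

[Even and Tarjan 75] S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM Journal on Computing* 4, 1975.

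[Forster and Goranci 19] S. Forster and G. Goranci. Dynamic low-stretch trees via dynamic low-diameter decompositions. *STOC*, 2019.

[Gupta and Peng 13] M. Gupta and R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. *FOCS*, 2013.

[Holm et al 01] J. Holm, K. de Lichtenberg and M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *Journal of the ACM* 48, 2001.

[Italiano 88] G. F. Italiano. Finding paths and deleting edges in directed acyclic graphs. *Information Processing Letters* 28, 1988.

[Lauritzen et al 90] S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.

[Lawler 73] E. L. Lawler. Cutsets and partitions of hypergraphs. *Networks* 3, 1973.

[Pearl 95] J. Pearl. Causal diagrams for empirical research. *Biometrika* 82, 1995.

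[Ramalingam and Reps 96] G. Ramalingam and T. Reps. On the computational complexity of dynamic graph problems. *Theoretical Computer Science* 158, 1996.

[Tian et al 98] J. Tian, A. Paz and J. Pearl. Finding minimal d-separators. Technical Report R-254, Cognitive Systems Laboratory, UCLA, 1998.

[Williams 05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.

[van der Zander and Liśkiewicz 20] B. van der Zander and M. Liśkiewicz. Finding minimal d-separators in linear time and applications. *UAI 2019*, PMLR 115, 2020.

[van der Zander et al 19] B. van der Zander, M. Liśkiewicz and J. Textor. Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270, 2019.

[van der Zander et al 26] B. van der Zander, E. Mohammadi and M. Liśkiewicz. Minimal front-door adjustment sets: fast algorithms for a generalized complete criterion. arXiv:2612.29405, 2026.
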